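# Logarithmic Rates for Gaussian Support Vector Machines on Unprojected Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves are often projected on a few basis functions before being given to a Support Vector Machine (SVM). We measure what this step gains in a model where the class is determined by a $\beta$-Hölder boundary in the first two coordinates. The other coordinates are independent of these, and have a bounded density with respect to a Gaussian law with variances of order $j^{-\alpha}$, $\alpha>1$. Without projection, the best worst case error of an expansion in Gaussian kernels of a common width, centered at the $N$ learning curves, is of exact order $(\log N)^{-\beta(\alpha+1)/2}$. The lower bound holds even when an oracle chooses the width, the coefficients and the offset, and an SVM attains it. With projection, validation over a grid that grows with $N$ gives a polynomial rate. The growth is needed: on one fixed problem of the model, the consistent procedure of Rossi and Villa, used with any fixed finite set of Gaussian kernels in each dimension, is slower than every power of $N$.

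*Keywords:* Functional Data Analysis, Support Vector Machine, Gaussian kernel, Lower bound

## 1 Introduction

Spectra, speech frames and many other observations are best described as elements of a function space. The information that separates two classes of such curves may lie in a few coordinates, while infinitely many others carry small irrelevant variations. A common practice in Functional Data Analysis is therefore to keep only the first coefficients of each curve on a Hilbert basis.

Rossi and Villa [15], following Biau, Bunea and Wegkamp [3], combine this filter with an SVM. They select the dimension, the kernel and the regularization parameter by validation, and prove consistency for bounded data, without a rate. On their speech data, the Gaussian kernel works well after projection and is unreliable on the raw curves. Consistency does not account for this difference. The Gaussian kernel was later shown to be universal on compact subsets of a Hilbert space [5], so that it can be used consistently there with no projection at all.

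The present paper shows that the difference can be exponential in terms of sample size. The main result is geometric. Along a line, an expansion in $N$ Gaussian kernels can in general change sign a number of times of order $N$. When the centers are random curves from our model, the mean number of changes along segments parallel to the first basis function is at most of order $(\log N)^{(\alpha+1)/2}$, *whatever the width and the coefficients*. This gives the exact worst case rate of Gaussian kernel machines on raw curves. We also show that the consistency theorem of [15], with Gaussian kernels, cannot be strengthened to any polynomial rate, even on a noiseless problem with a smooth boundary in two coordinates.

Section 2 introduces the model and the classifiers and discusses earlier lower bounds. Section 3 gives the rate without projection, and Section 4 deals with projected SVMs. Proofs are in Appendix A.

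## 2 Functional data and kernel machines

### 2.1 Functional data with two relevant coordinates

Let $\mathcal X$ be a Hilbert space with Hilbert basis $\{\Psi_j\}_{j\ge1}$. We denote by $P_d$ the projection on the first $d$ basis functions, and by $P_\infty$ the identity. A curve is written $x=(u,v,z)$, where $u$ and $v$ are its first two coordinates and $z$ collects the others.

Fix $\alpha>1$, $\beta>0$ and $M\ge1$. Let $\gamma=\bigotimes_{j\ge3}\mathcal N(0,\theta_j)$, where
$$M^{-1}j^{-\alpha}\le\theta_j\le Mj^{-\alpha}.$$
Let $\Sigma_\beta$ be the set of functions $g:\mathbb R\to\mathbb R$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $1/2$, the last one being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $1/2$. Throughout the paper we assume that:

1. $X=(U,V,Z)$, with $(U,V)$ uniform on $[0,1]\times[-1,1]$;
2. $Z$ is independent of $(U,V)$ and has density at most $M$ with respect to $\gamma$;
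3. $Y=\operatorname{sign}(V-g(U))$ for some $g\in\Sigma_\beta$, with $\operatorname{sign}(0)=-1$.

For instance, $Z$ can be Gaussian, and $\alpha=2$ corresponds to the spectrum of Brownian motion. It can also be a Gaussian variable conditioned to lie in a ball, in which case $X$ is bounded, as required in [15]. The Bayes error is zero, and each class has probability at least $1/4$.

The learning set consists of $N$ independent copies $(x_i,y_i)$ of $(X,Y)$. The error of a real function $f$ is $Lf=\mathbb P(\operatorname{sign}f(X)\ne Y)$, computed conditionally on the learning set. The letter $c$ denotes positive constants, which may change from place to place. They depend only on $\alpha,\beta,M$ unless stated otherwise.

### 2.2 Gaussian kernel machines

For $1\le d\le\infty$, let $\mathcal F_{N,d}$ be the set of all functions
$$f(x)=b+\sum_{i=1}^N c_i\,e^{-\sigma\|P_d(x-x_i)\|^2},\qquad \sigma>0,\quad b,c_1,\dots,c_N\in\mathbb R .$$
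The decision functions of SVMs, kernel ridge regression, kernel logistic regression and Parzen rules with a Gaussian kernel all have this form.

The SVM with parameters $(d,\sigma,C)$, $C>0$, is any $f=w+b$ that minimizes
$$\|w\|_{\mathcal H}^2+C\sum_{i=1}^N(1-y_if(x_i))_+ ,$$
where $\mathcal H$ is the reproducing kernel Hilbert space (RKHS) of the kernel. Its coefficients are $c_i=y_i\mu_i$, and the optimality conditions read
$$\sum_i y_i\mu_i=0,\qquad \mu_i=\operatorname{clip}_{[0,C/2]}\big(\mu_i+1-y_if(x_i)\big). \tag{1}$$
Comparison with $f=0$ gives $\|w\|_{\mathcal H}^2\le CN$.

### 2.3 Known limitations of kernel methods

The idea of counting sign changes along a line comes from Bengio, Delalleau and Le Roux [2]. They use Schmitt's bound [16], which is linear in the number of kernels.

Ghorbani et al. [9] and Donhauser, Wu and Yang [7] show that high dimension can restrict rotation invariant kernels to polynomials of low degree. Their results are the closest in spirit to ours. They concern the quadratic loss, for distributions whose dimension grows with $N$. A lower bound for that loss does not bound the misclassification error, since a poor approximation can have the right sign. Bounds based on dimension or margin complexity (see [10]) apply to all kernels at once, so they cannot separate a raw kernel from a projected one.

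Logarithmic rates are known in other situations. They are minimax optimal for large classes of functional problems [12], where every method is slow. They bound from below the performance of nearest neighbor rules in a Gaussian functional model [8]. They also describe approximation by Gaussian kernels of *fixed* width [17], an obstacle that tuning the width removes in finite dimension [18]. In our model the problem is learnable at a polynomial rate, and no choice of width achieves this on the raw curves.

## 3 Convergence rate without projection

### 3.1 Oscillations of a kernel machine

Let $S_f(v,z)$ be the number of changes of $u\mapsto\operatorname{sign}f(u,v,z)$ on $[0,1]$. This is the supremum, over increasing finite sequences, of the number of consecutive points with different labels. Put
$$\omega_N=(\log N)^{(\alpha+1)/2}.$$

**Theorem 1.** *In the model of Section 2.1, for $N$ large enough, the following holds with probability at least $1-N^{-2}$. For all $d$ with $14MN\le d\le\infty$, all $f\in\mathcal F_{N,d}$ and all $v$,*
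$$\mathbb E_Z\,S_f(v,Z)\le c\,\omega_N .$$

The proof is given in Appendix A.1. Fast oscillations require either strong cancellations between the kernels or very narrow kernels. The first possibility is limited because the learning curves are linearly independent, with singular values that are only polynomially small. The irrelevant coordinates of a new curve then perturb each term separately, which destroys cancellations finer than a power of $N$. The second is limited because the curves are well separated: when $\sigma$ is much larger than $(\log N)^\alpha$, a single term usually dominates the sum.

### 3.2 The exact rate

**Theorem 2.** *In the model of Section 2.1, the following statements hold for $N$ large enough.*

*(a) There is $g_N\in\Sigma_\beta$ for which, with probability at least $1-N^{-2}$,*
$$\inf_{f\in\mathcal F_{N,\infty}}Lf\ \ge\ c\,(\log N)^{-\beta(\alpha+1)/2}.$$

*(b) For a small enough constant $\eta>0$, the SVM $f$ with $d=\infty$, $\sigma=\eta(\log N)^\alpha$ and $C=N^{-1/2}$ satisfies*
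$$\sup_{g\in\Sigma_\beta}\mathbb E\,Lf\ \le\ c\,(\log N)^{-\beta(\alpha+1)/2}.$$

*(c) There is $g^*\in\Sigma_\beta$, which does not depend on $N$, for which the bound of (a) holds with an additional factor $(\log\log N)^{-2\beta-2}$.*

The lower bounds are proved in Appendix A.2 and the upper bound in Appendix A.3. The infimum in (a) and (c) may use full knowledge of the distribution. No change of loss function, penalty or model selection rule can therefore improve the rate within $\mathcal F_{N,\infty}$.

**Remark 1.** The exponent in Theorem 1 is optimal. With a smaller one, the proof of (a) would contradict (b).

**Remark 2.** The same proof gives (a) and (c) for all $d\ge14MN$. This agrees with the observation in [15] that projection is most useful when the number of discretization points exceeds the number of curves.

## 4 Application to functional SVMs

### 4.1 A grid that grows with the sample

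**Proposition 1.** *In the model of Section 2.1, train SVMs on half of the sample, for all $d\le N$ and all $\sigma$ and $1/C$ that are powers of two in $[1,N]$. Let $f$ be one with the smallest error on the other half. Then*
$$\sup_{g\in\Sigma_\beta}\mathbb E\,Lf\le c\,N^{-\beta/(5\beta+2)} .$$

This bound is of a standard type (see [18]), and its exponent is not optimized. It serves as a point of comparison. Take $\alpha=2$ and a Lipschitz boundary. A worst case error $\epsilon$ is reached with $O(\epsilon^{-7})$ curves after projection, and requires $\exp(\Theta(\epsilon^{-2/3}))$ curves without it.

### 4.2 A fixed grid

The procedure of [15] trains SVMs on $l_N\le N$ examples, with $l_N\to\infty$. It then selects their parameters by penalized validation in
$$\mathcal A=\bigcup_{d\ge1}\{d\}\times\mathcal J_d\times[0,\mathcal C_d].$$
The finite sets of kernels $\mathcal J_d$ and the bounds $\mathcal C_d<\infty$ do not depend on $N$. Arbitrarily narrow kernels are thus available only in arbitrarily large dimensions. This does not affect consistency, but it affects the rate.

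**Theorem 3.** *Consider the model of Section 2.1 with the boundary $g^*$ of Theorem 2. Each of the following statements holds with probability tending to one.*

*(a) For a fixed integer $n\ge1$, every Gaussian SVM with $d\ge n+2$ satisfies $Lf\ge N^{-15\beta/n}$, whatever $\sigma$ and $C$.*

*(b) For fixed finite $d$, $\sigma$ and $\mathcal C$, every Gaussian SVM with $C\le\mathcal C$ satisfies $Lf\ge(\log N)^{-5\beta}$.*

*(c) For a fixed $\epsilon>0$ and a fixed set $\mathcal A$ whose kernels are Gaussian, the classifier selected in $\mathcal A$ satisfies $Lf\ge N^{-\epsilon}$, whatever the selection rule and the split $l_N\to\infty$.*

The proof is given in Appendix A.4. The numerical constants in (a) and (b) are not meant to be sharp.

## 5 Conclusion

In the model studied here, Gaussian kernel machines on raw curves resolve details of size $(\log N)^{-(\alpha+1)/2}$ and no finer, and the SVM is optimal among them up to constants. Projection turns the resulting logarithmic rate into a polynomial one, provided the search grid grows with the sample. The lower bounds concern isotropic Gaussian kernels with a common width, centered at the data. They do not apply to methods that learn a metric or move the centers.

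## A Proofs

We write $\tau=\log N$ and take $N$ large.

### A.1 Proof of Theorem 1

Two classical devices are used. One is the counting of real zeros by Jensen's formula and a small ball estimate, which goes back to Littlewood and Offord [11]. The other is Gaussian integration by parts for a log-partition function, as in the theory of spin glasses [19].

**Step 1: reductions.** By rejection sampling, the learning curves can be realized as a subset of $N'=\lceil2MN\rceil$ independent curves whose $z$ part has law $\gamma$, except with probability $e^{-N/4}$. Adding centers enlarges $\mathcal F_{N,d}$. Moreover, $\mathbb E_ZS_f\le M\,\mathbb E_\gamma S_f$ and $4N'+2\le14MN$. Renaming $N'$ as $N$, we may assume that $Z$ has law $\gamma$ and that $d\ge4N+2$.

Fix $v$ and the coordinates of index larger than $4N+2$. This only multiplies each $c_i$ by a positive number. As $\gamma$ is a product measure, it is enough to treat
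$$f(u,z)=b+\sum_{i=1}^Nc_i\,e^{-\sigma(u-u_i)^2-\sigma\|z-z_i\|^2},\qquad z\in\mathbb R^{4N},\quad u_i\in[0,1],$$
with coefficients that are not all zero. Let $\Gamma$ be the diagonal covariance matrix of $z$. Then $\Gamma\succeq cN^{-\alpha}I$.

**Step 2: geometry of the sample.** Let $\Pi$ be the projection on the first $J=\lceil\tau\rceil$ coordinates of $z$. With probability $1-O(N^{-3})$, we have, for all $i\ne k$,
$$\|\Gamma^{-1/2}\Pi z_i\|^2\le c\tau,\qquad \|\Pi(z_i-z_k)\|^2\ge c_0\tau^{1-\alpha},\qquad \big(\langle\Gamma z_j,z_l\rangle\big)_{j,l\le N}\succeq cN^{-2\alpha}I. \tag{2}$$

The first inequality is a $\chi^2$ tail bound. For the second, a volume estimate shows that any ball of radius $\epsilon\sqrt J$ in $\mathbb R^J$ has standard Gaussian measure at most $(e\epsilon^2)^{J/2}$. This is below $N^{-5}$ for $\epsilon=e^{-6}$, and the variances involved are at least $c\tau^{-\alpha}$. For the third, the smallest singular value of a standard Gaussian $N\times4N$ matrix is at least $\sqrt N/2$ with probability at least $1-e^{-N/8}$ [6, Theorem II.13].

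Fix a sample satisfying (2). Probabilities now refer to $z$ only. The same volume estimate shows that
$$A=\{z:\ \|\Pi(z-z_i)\|^2\ge c_0\tau^{1-\alpha}\text{ for all }i\}$$
has probability at least $1-N^{-4}$.

Multiplying $f$ by $e^{\sigma(u^2+\|z\|^2)}$ gives $F=\sum_{i=0}^Nt_i$, where $t_i=a_ie^{\ell_i}$, the $a_i$ are real constants, and
$$\ell_0=\sigma(u^2+\|z\|^2),\qquad \ell_i=2\sigma(uu_i+\langle z,z_i\rangle)\quad(i\ge1).$$
Define
$$\Lambda=\log\sum_i|t_i|,\qquad p_i=|t_i|e^{-\Lambda},\qquad p^*=\max_ip_i,\qquad H=\Lambda-\log|F|\in[0,\infty].$$
The function $H$ measures the cancellation in the sum. In the next two steps $u$ is fixed.

**Step 3: strong cancellations are rare.** Let $0<\epsilon\le1/(8N)$, and suppose that $|F|<\epsilon^2e^\Lambda$. If $p_0\ge\epsilon$, then
$$|F|<\epsilon|t_0|. \tag{3}$$
Otherwise $|F-t_0|<2\epsilon e^\Lambda$, and some $i\ge1$ has $p_i\ge1/(2N)$, so that
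$$\Big|\sum_{k\ge1}t_k\Big|<4N\epsilon|t_i|. \tag{4}$$
For a fixed real $R$ and $\delta\le1/2$, the inequality $|t_i+R|<\delta|t_i|$ confines $\ell_i$ to an interval of length $\log\frac{1+\delta}{1-\delta}\le3\delta$.

To bound the probability of (4), condition on $\langle z,z_k\rangle$ for all $k\ge1$ other than $i$. By (2), $\ell_i$ is then Gaussian with standard deviation at least $c\sigma N^{-\alpha}$. So (4) has probability at most $cN^{\alpha+1}\epsilon/\sigma$.

For (3), write $z=\Gamma^{1/2}\zeta$. Choose a plane orthogonal to all the vectors $\Gamma^{1/2}z_i$, and condition on the component of $\zeta$ orthogonal to this plane. This fixes $t_1,\dots,t_N$. The quantity $\|z\|^2$ becomes a quadratic polynomial in a standard Gaussian vector of the plane, with quadratic part at least $cN^{-\alpha}I$. The set where it belongs to an interval of length $\delta$ has area at most $cN^\alpha\delta$. So (3) has probability at most $cN^\alpha\epsilon/\sigma$.

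Summing these bounds gives $\mathbb P(H>2\log(1/\epsilon))\le cN^{\alpha+2}\epsilon/\sigma$. With $h_0=2(\alpha+2)\log(8N)$, we obtain $\mathbb P(H>h_0+y)\le c\sigma^{-1}e^{-y/2}$ for $y\ge0$. Hence
$$\mathbb E(H-h_0)_+\le c/\sigma,\qquad \mathbb EH\le c\tau+2\log_+(1/\sigma). \tag{5}$$

**Step 4: one term dominates when $\sigma$ is large.** Let $\Delta$ be the Laplacian in the $J$ coordinates kept by $\Pi$, and put $z_0=z$. In these coordinates, $\ell_i$ has gradient $2\sigma\Pi z_i$ for every $i\ge0$. Therefore
$$\Delta\Lambda=2\sigma Jp_0+2\sigma^2\sum_{i,k\ge0}p_ip_k\|\Pi(z_i-z_k)\|^2\ \ge\ c\,\sigma^2\tau^{1-\alpha}(1-p^*)\,\mathbb I_A ,$$
because $\sum_{i\ne k}p_ip_k\ge1-p^*$. On the other hand, Gaussian integration by parts and (2) give
$$\mathbb E\,\Delta\Lambda=2\sigma\,\mathbb E\sum_{i\ge0}p_i\langle\Gamma^{-1/2}\Pi z,\Gamma^{-1/2}\Pi z_i\rangle\le c\sigma\tau .$$
Thus $\mathbb E[(1-p^*)\mathbb I_A]\le c\tau^\alpha/\sigma$.

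If $p^*\ge3/4$, then $H\le-\log(2p^*-1)\le4(1-p^*)$. If $p^*<3/4$, then $h_0\le4h_0(1-p^*)$. In both cases,
$$H\le4h_0(1-p^*)+(H-h_0)_+ .$$
Together with (5), this yields
$$\mathbb E[H\,\mathbb I_A]\le c\,\tau^{\alpha+1}/\sigma=c\,\omega_N^2/\sigma. \tag{6}$$

**Step 5: counting zeros.** Let $\mathcal Z(z)$ be the number of zeros of $F(\cdot,z)$ in $[0,1]$. Then $S_f\le2\mathcal Z$. For fixed $z$, the function $F$ is entire in $u$, the function $\Lambda$ is convex in $u$, and $|F(u+\mathrm iy)|\le e^{\Lambda(u)}$ for real $u,y$. Jensen's formula gives, for real $u$ and $r>0$,
$$\sum_{F(\xi)=0}\log_+\frac r{|\xi-u|}\ \le\ \frac{\Lambda(u+r)+\Lambda(u-r)}2-\Lambda(u)+H(u). \tag{7}$$

Suppose first that $\sigma\le\omega_N$. Take $u=0$ and $r=2\sqrt{\omega_N/\sigma}\ge2$. Each $\ell_i(\pm r)-\ell_i(0)$ is at most $\sigma r^2=4\omega_N$, so $\mathcal Z\log r\le4\omega_N+H(0)$. We also have $\log r\ge\log2+\frac12\log_+(1/\sigma)$ and $\tau\le\omega_N$. By (5), $\mathbb E\mathcal Z\le c\,\omega_N$.

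Suppose now that $\sigma>\omega_N$. Take $r=\omega_N/\sigma<1$ and integrate (7) over $u\in[0,1]$. Each zero in $[0,1]$ contributes at least $(r/2)\log2$ to the left side. Moreover,
$$\int_0^1\big[\Lambda(u+r)+\Lambda(u-r)-2\Lambda(u)\big]du\le r^2\big(\Lambda'(2)-\Lambda'(-1)\big)\le6\sigma r^2 .$$
Using (6), we get
$$\mathbb E[\mathcal Z\,\mathbb I_A]\le c\Big(\sigma r+\frac{\omega_N^2}{\sigma r}\Big)\le c\,\omega_N .$$

It remains to treat $z\notin A$. The function $e^{\sigma u^2}\partial_uf$ is a sum of $N$ real exponentials with affine coefficients. By Rolle's theorem, it vanishes identically or has at most $2N-1$ zeros. So $S_f\le4N$ always, and the complement of $A$ contributes at most $4N^{-3}$ to $\mathbb ES_f$. ∎

### A.2 Proof of Theorem 2 (a) and (c)

Fix a smooth function $\psi$ supported in $[0,1]$, equal to $1$ on $[1/8,3/8]$ and to $-1$ on $[5/8,7/8]$. A *cell* of width $h$ is a function $\kappa h^\beta\psi((u-a)/h)$, attached to an interval $(a,a+h)\subset[0,1]$. For $\kappa=\kappa(\beta)$ small enough, every sum of cells with disjoint intervals belongs to $\Sigma_\beta$.

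**Lemma 1.** *Let $g$ be such a sum, containing $k$ cells of width $h$. If*
$$\mathbb P\big(S_f(V,Z)>k/2\ \big|\ |V|<\kappa h^\beta\big)\le1/2, \tag{8}$$
*then $Lf\ge\kappa kh^{\beta+1}/16$.*

*Proof.* Let $|v|<\kappa h^\beta$ and $S_f(v,z)\le k/2$. The predicted label is constant on at least $k/2$ of the $k$ intervals. On each of them, both true labels occupy a length at least $h/4$. Such pairs $(v,z)$ have probability at least $\kappa h^\beta/2$. ∎

By Theorem 1 and Markov's inequality, there is a constant $c_1$ such that (8) holds for all $f\in\mathcal F_{N,\infty}$ whenever $k\ge c_1\omega_N$.

For (a), let $g_N$ consist of $k=\lceil c_1\omega_N\rceil$ cells of width $1/k$.

For (c), let $g^*$ contain, for each $m\ge1$, exactly $2^m$ cells of width $2^{-m}/(2m^2)$. Their total length is less than one. For $g^*$ and $k=2^m$, Lemma 1 shows that (8) implies
$$Lf\ge c\,k^{-\beta}(\log k)^{-2\beta-2}. \tag{9}$$
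Take the smallest such $k\ge c_1\omega_N$. ∎

### A.3 Proofs of Theorem 2 (b) and Proposition 1

For every $f_0\in\mathcal H$, the SVM satisfies
$$\mathbb E\,Lf\le\mathbb E(1-Yf_0(X))_++\frac{\|f_0\|_{\mathcal H}^2}{CN}+c\big(\sqrt C+N^{-1/2}\big). \tag{10}$$
Indeed, $Lf$ is at most the risk for the loss $\min(1,(1-yf)_+)$. We have $\|w\|_{\mathcal H}\le B=\sqrt{CN}$, and clipping $b$ to $[-B-1,B+1]$ does not change this loss. Symmetrization and contraction [1] bound its expected uniform deviation over the resulting class by $c(B+1)/\sqrt N$. Its empirical mean is bounded by comparing the SVM objective with that of $f_0$.

We construct $f_0$ as the product of a function of $(u,v)$ and a function of $z$.

**The relevant coordinates.** Let $G(u,v)=\chi(u,v)(v-g(u))$, where $\chi$ is a fixed smooth compactly supported function equal to one on $[0,1]\times[-1,1]$. Let $\varphi$ be a real function whose Fourier transform is smooth, supported in the unit disc and equal to one near the origin. For $\omega\ge1$, put $\phi=\omega^\beta\,G*(\omega^2\varphi(\omega\,\cdot))$.

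The moments of $\varphi$ of positive order vanish. Taylor's formula therefore gives $|\phi-\omega^\beta G|\le c_2$. Hence, on the rectangle:

- in the band $|v-g(u)|\le(c_2+2)\omega^{-\beta}$, which has probability at most $c\,\omega^{-\beta}$, we have $|\phi|\le c$;
- outside this band, we have $2\le Y\phi\le c\,\omega^\beta$.

The norm of $\phi$ in the Gaussian RKHS of $\mathbb R^2$ satisfies
$$\|\phi\|^2=\frac{\sigma}{4\pi^3}\int|\hat\phi(\xi)|^2e^{|\xi|^2/(4\sigma)}d\xi\le c\,\sigma\omega^{2\beta}e^{\omega^2/(4\sigma)}. \tag{11}$$

**Proof of Proposition 1.** Take $d=2$, $f_0=\phi$ and $\omega=N^{1/(5\beta+2)}$. Choose grid values $\sigma\asymp\omega^2$ and $C\asymp\omega^{-2\beta}$. By (11), every term of (10), applied to the training half, is $O(\omega^{-\beta})$. By Hoeffding's inequality, validation among the $O(N\tau^2)$ candidates adds $O(\sqrt{\tau/N})$. ∎

**The irrelevant coordinates.** Without projection, we also have to approximate the constant function of $z$.

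**Lemma 2.** *Let $D=\prod_{j\ge3}(1+8\sigma\theta_j)^{1/4}$ and $\delta>0$. The RKHS of $e^{-\sigma\|z-z'\|^2}$ contains a function $E$ of norm at most $D/\delta$ such that $\|1-E\|_{L^2(\gamma)}\le2\delta$.*

*Proof.* Consider one coordinate, written $\sqrt\theta\,\zeta$ with $\zeta$ standard Gaussian. Put $\nu=(1+8\sigma\theta)^{1/4}$ and $q=(\nu^2-1)/(\nu^2+1)$. The eigenvalues and orthonormal eigenfunctions of the kernel operator are [14, Section 4.3.1]
$$\lambda_k=(1-q)q^k,\qquad e_k=\sqrt{\nu/k!}\;e^{-(\nu^2-1)\zeta^2/4}\,\mathrm{He}_k(\nu\zeta).$$
Under $\mathcal N(0,1+q)$, the Hermite polynomial $\mathrm{He}_{2k}$ has mean $(2k-1)!!\,q^k$. It follows that
$$\langle1,e_{2k}\rangle^2=\sqrt{1-q^2}\binom{2k}k4^{-k}q^{2k},$$
while the odd coefficients vanish. Thus
$$\sum_k\langle1,e_k\rangle^2\lambda_k^{-1/2}=\frac{\sqrt{1-q^2}}{1-q}=\nu .$$

For any finite number of coordinates, the corresponding sum over the product eigenfunctions is at most $D$. In the expansion of $1$, keep the terms whose eigenvalue satisfies $\lambda^{1/2}\ge\delta^2/D$. The squared $L^2$ error is at most $\delta^2$, and the squared RKHS norm is at most $D^2/\delta^2$.

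Finally, multiply by $e^{-\sigma\|z''\|^2}$, where $z''$ collects the remaining coordinates. This factor has RKHS norm one and is bounded by one. It is within $\delta$ of $1$ in $L^2(\gamma)$ if enough coordinates were used. ∎

**Proof of Theorem 2 (b).** Take $\delta=\omega^{-2\beta}$ and $f_0=\phi(u,v)E(z)$. In the band, the hinge loss of $f_0$ is at most $1+c|E|$. Outside the band it vanishes if $E\ge1/2$, and is at most $c\,\omega^\beta|1-E|$ otherwise. By independence, its mean is at most $c\,\omega^{-\beta}$.

We have
$$\log D\le\frac14\int_0^\infty\log(1+8M\sigma y^{-\alpha})\,dy=c\,\sigma^{1/\alpha}.$$
Norms multiply for a product kernel, so (11) gives
$$\|f_0\|_{\mathcal H}^2\le c\,\sigma\omega^{6\beta}\exp\Big(\frac{\omega^2}{4\sigma}+c\,\sigma^{1/\alpha}\Big).$$
With $\sigma=\eta\tau^\alpha$ and $\omega=\eta\,\omega_N$, the exponent equals $(\eta/4+c\eta^{1/\alpha})\tau$. For small $\eta$ and large $N$, we obtain $\|f_0\|^2_{\mathcal H}\le N^{1/4}$. Then (10) gives $\mathbb E\,Lf\le c\,\omega_N^{-\beta}+cN^{-1/4}$. ∎

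### A.4 Proof of Theorem 3

Here constants may also depend on the parameters that are fixed in the statement. With probability tending to one, $\sum_iy_i\ne0$, and we assume this below.

**Proof of (a).** Let $\bar z$ denote the first $n$ coordinates of $z$. Put $q=N^{-3/n}$ and $\rho=N^{7/n}$. The variable $\bar Z$ has a bounded density and Gaussian tails. Hence, with probability tending to one, $\|\bar z_i\|\le\tau$ and $\|\bar z_i-\bar z_j\|\ge q$ for all $i\ne j$.

*Case $\sigma>\rho$.* The kernel values between distinct learning curves are at most $e^{-\rho q^2}\le N^{-4}$. The same holds between a new curve and all the learning curves, except with probability $O(N^{-2})$.

Let $\mu^*=\max_i\mu_i$ and $\mu_0=\min(1,C/2)$. Suppose that $|b|\le N^{-3}\mu^*$. Then (1) gives $|\mu_i-\mu_0|\le2N^{-3}\mu^*$ for all $i$, and so $\mu^*\le2\mu_0$. The equality $\sum y_i\mu_i=0$ now gives $|\sum y_i|\le4N^{-2}$, a contradiction. Therefore $|b|>N^{-3}\mu^*$. The classifier predicts $\operatorname{sign}b$ with probability $1-o(1)$, and $Lf\ge1/5$.

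*Case $\sigma\le\rho$.* Let $m=\lceil\rho^2\rceil$. We claim that, for arbitrary coefficients and every $v$,
$$\gamma\big(S_f(v,\cdot)>2m+4\big)\le1/(2M). \tag{12}$$
Given (12), condition (8) holds for a power of two $k\asymp N^{14/n}$, and (9) proves (a).

As in Step 1 of Appendix A.1, we fix $v$ and the coordinates beyond $\bar z$. Up to a nonvanishing factor, $\partial_uf$ equals
$$F(u,\bar z)=\sum_ia_i(u-u_i)e^{2\sigma(uu_i+\langle\bar z,\bar z_i\rangle)} .$$
If all the $a_i$ vanish, there is nothing to prove. Otherwise write $F(-1,\bar z)=\sum_ia_i'e^{2\sigma\langle\bar z,\bar z_i\rangle}$. After scaling and relabeling, $|a_1'|=\max_i|a_i'|=1$, and so $|a_i|\le e^{2\sigma}$.

Suppose that (12) fails. Then $F(\cdot,\bar z)$ has at least $m+1$ zeros in $[0,1]$ for all $\bar z$ in a set $\Omega$ of volume at least $c$, contained in a fixed cube $Q\supset[-1,1]^n$. Interpolation at these zeros gives, for $\bar z\in\Omega$,
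$$|F(-1,\bar z)|\le\frac{2^{m+1}}{(m+1)!}\sup_{|u|\le1}|\partial_u^{m+1}F|\le cNe^{c\sigma\tau}\frac{(4\sigma)^m}{m!}.$$
Let $P$ be the Taylor polynomial of degree $m-1$ of $F(-1,\cdot)$ at the origin. Its remainder on $Q$ is at most $Ne^{c\sigma\tau}(c\sigma\tau)^m/m!$. Since $Ne^{c\sigma\tau}\le e^m$, we obtain $|P|\le(c\sigma\tau/m)^m$ on $\Omega$.

The Remez inequality of [4] states that $\sup_Q|P|\le(4n|Q|/|\Omega|)^m\sup_\Omega|P|$ for polynomials of degree at most $m$. The coefficients of such a polynomial are at most $c^m\sup_{[-1,1]^n}|P|$. All the coefficients of $P$ are therefore bounded by $(c\sigma\tau/m)^m$.

Let $\nu=\lceil\rho\rceil$. For a multi-index $\mathbf j$ with $|\mathbf j|\le2\nu<m$, the coefficient of $\bar z^{\mathbf j}$ in $P$ is $(2\sigma)^{|\mathbf j|}\sum_ia_i'\bar z_i^{\mathbf j}/\mathbf j!$. As $\sigma^{m-|\mathbf j|}\le\rho^m$, we get
$$\Big|\sum_ia_i'\bar z_i^{\mathbf j}\Big|\le(2\nu)!\,(c\rho\tau/m)^m\le(2\nu)!\,e^{-m}.$$

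Consider the polynomial $R(\bar z)=\big(1-\|\bar z-\bar z_1\|^2/(4\tau^2)\big)^\nu$. The absolute values of its coefficients sum to at most $c^\nu$. Moreover, $R(\bar z_1)=1$, and $0\le R(\bar z_i)\le e^{-\nu q^2/(4\tau^2)}\le1/(2N)$ for $i\ne1$. Hence
$$\frac12\le\Big|\sum_ia_i'R(\bar z_i)\Big|\le c^\nu(2\nu)!\,e^{-m}.$$
The right side tends to zero. This contradiction proves (12).

**Proof of (b).** If $d=1$, the classifier ignores $v$, and $Lf\ge1/4$. Let $d\ge2$, and keep only the first $d-2$ coordinates of $z$. With probability tending to one, $\|z_i\|\le\tau$ for all $i$.

By the reproducing property, a derivative of $f$ of order $j\ge1$ in a unit direction satisfies
$$\frac{|\partial^jf|}{j!}\le\frac{\|w\|_{\mathcal H}\sqrt{(2\sigma)^j(2j-1)!!}}{j!}\le\sqrt{\mathcal CN}\,\big(c/\sqrt j\big)^j. \tag{13}$$

Let $k\asymp\tau^4$ be a power of two, and suppose that (8) fails. Then $f(\cdot,v,z)$ has at least $k/4$ zeros in $[0,1]$ for all $(v,z)$ in a set $\Omega$ of volume at least $\tau^{-c}$, contained in a fixed ball. Interpolation at these zeros and (13) give $|f|\le e^{-k}$ on $[0,1]\times\Omega$.

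Fix $i$. In polar coordinates around $(v_i,z_i)$, we see that some segment of length $2\tau$ starting at this point meets $\Omega$ in a set of length at least $\tau^{-c}$. This set contains $\nu=\lceil\tau^3\rceil$ points at mutual distances at least $\tau^{-c}$, for a larger $c$. Lagrange interpolation of $f(u_i,\cdot)$ at these points, with the remainder bounded by (13), gives
$$|f(x_i)|\le\nu\,\tau^{c\nu}e^{-k}+\sqrt{\mathcal CN}\,\big(c\tau/\sqrt\nu\big)^\nu<1 .$$
By (1), every $\mu_i$ then equals $C/2$, which contradicts $\sum y_i\ne0$. So (8) holds, and (9) gives $Lf\ge\tau^{-5\beta}$.

**Proof of (c).** Choose $n>15\beta/\epsilon$, and apply the two previous parts to the $l_N$ training examples. Part (a) covers all the parameters with $d\ge n+2$. The remaining ones involve finitely many pairs $(d,\sigma)$ and bounded values of $C$, and are covered by (b). The value $C=0$ gives a constant classifier. Thus, with probability tending to one, every classifier indexed by $\mathcal A$ has error at least $l_N^{-\epsilon}\ge N^{-\epsilon}$. ∎
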